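\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Assum}{Assumption}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{prob}{Problem}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\tr}{tr}

\title{Comparing excitation and measurement patterns\\ for cascades of identical modules: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns the accuracy of prediction error identification in a cascade of identical modules, with white inputs and the same signal-to-noise ratio everywhere. Mapurunga and Bazanella proved that a minimal excitation and measurement pattern and its mirror image give asymptotic covariance matrices of equal trace. For four and five nodes they also proved that exciting the first two nodes, and measuring the rest, is better than exciting only the first. We obtain both results from one lemma on relabelling the modules, without computing any covariance matrix. The comparison then holds for every number $n\ge 4$ of nodes: for $2\le m\le n-2$, exciting the first $m$ nodes and measuring the rest gives a strictly smaller trace than the minimal patterns with a single excitation or a single measurement.
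\end{abstract}

\noindent\textit{Keywords:} Cascade Networks, Experiment Design, Variance Analysis.

\section{Introduction}

A dynamic network describes a large system by a set of signals, the nodes, and by the transfer functions that link them, the modules. Prediction error methods can estimate from data either one module \citep{VdH2013} or all of them \citep{Weerts2018}. Whether the data determine the modules depends on which nodes are excited and which are measured \citep{Hendrickx2019,Bazanella2019}. This choice is called an excitation and measurement pattern (EMP). Even in a cascade many EMPs of the least possible size make the network identifiable, and they can differ widely in accuracy.

\citet{Wahlberg2009} analysed the variance of the estimates in a cascade excited only at its first node. Different EMPs were compared by \citet{MB2021a} for modules made of a gain and a delay, and by \citet{MB2021b} for general rational modules. We refer to the last paper as MB. Its main result concerns identical modules and equal signal-to-noise ratios, and has two parts. First, mirrored EMPs are equally accurate (MB, Theorem 5.1). Second, exciting the first two nodes is better than exciting only the first, for four nodes (MB, Theorem 4.1) and for five nodes (MB, Theorem 5.3).

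Most of the effort in MB goes into the second part. For four nodes the block information matrices are inverted and the covariances are compared module by module. For five nodes a longer calculation leads to four inequalities between nested matrix inverses, which are treated with the matrix inversion lemma. Longer cascades are examined by simulation. We know of no other proof for general modules.

Our aim is a single short proof of both parts, for any number of nodes. The information matrix has one term for each set of modules lying between an excited node and a measured node. If only the first node is excited, these sets are $\{1\},\{1,2\},\{1,2,3\},\dots$. Once the labels of the first $m$ modules are reversed, every one of them also occurs in the EMP that excites the first $m$ nodes. Up to labels, that EMP therefore carries at least as much information.

The decomposition by input-output pairs, and the reversal of the whole cascade, come from the proof of Theorem 5.1 in MB. Our treatment of mirrored EMPs is a condensed form of that argument. The new step is to reverse only part of the cascade and to look for an inclusion between the terms instead of an equality. It replaces all the covariance calculations. Ordering information matrices and exploiting symmetries are standard tools of optimal design \citep{Pukelsheim2006}, and discarding terms is analogous to deleting edges in estimation from relative measurements \citep{Barooah2008}.

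Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:two} proves the comparison lemma and tries it on three nodes, and Section~\ref{sec:four} applies it to four. The main result is Theorem~\ref{th:main} in Section~\ref{sec:general}. Its proof uses only Lemma~\ref{lem:compare}, so the small cases may be skipped. Section~\ref{sec:random} treats randomly drawn modules and Section~\ref{sec:conclusion} concludes.

\section{Problem statement}
\label{sec:problem}

A cascade has nodes $1,\dots,n$, with $n\ge3$, and scalar modules $G_1,\dots,G_{n-1}$, where $G_k$ leads from node $k$ to node $k+1$. An EMP is a pair $\cE=(\cB,\cC)$ formed by the set of excited nodes and the set of measured nodes. The measurements are
\begin{equation}
y_j(t)=\sum_{i\in\cB,\ i\le j}G_i(q)\cdots G_{j-1}(q)\,r_i(t)+e_j(t),\qquad j\in\cC,
\label{eq:model}
\end{equation}
where $q$ is the forward shift and an empty product equals $1$. The following conditions hold throughout:
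\begin{enumerate}[(a)]
\item each $G_k$ is rational, proper and stable, and is smoothly parametrized by its own vector $\theta_k$; its gradient with respect to $\theta_k$ at the true value is a column $G_k'$ of stable rational functions;
\item the inputs $r_i$ are independent zero mean white noises with variances $\sigma_i^2>0$, uncorrelated with the $e_j$;
\item the $e_j$ are independent zero mean Gaussian white noises with variances $\lambda_j>0$.
\end{enumerate}
The variances belong to the nodes and do not change with the EMP. We write $\SNR_{ji}=\sigma_i^2/\lambda_j$.

\begin{Def}
An EMP is \emph{minimal} if $1\in\cB$, $n\in\cC$, and each node lies in exactly one of $\cB$ and $\cC$.
\end{Def}

These are the EMPs that make a cascade generically identifiable with the least value of $|\cB|+|\cC|$ \citep{Bazanella2019,MB2021a}. This fact explains the name and is not used below.

The one-step predictor $\hat y_j$ is the sum in \eqref{eq:model}, without $e_j$. Let $\psi_j$ be its gradient with respect to $(\theta_1,\dots,\theta_{n-1})$ at the true value. The information matrix and the asymptotic covariance matrix of the prediction error estimate are \citep{Ljung1999}
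\begin{equation}
M=\sum_{j\in\cC}\frac1{\lambda_j}\,\mathbb{E}\,\psi_j\psi_j^T,\qquad P=M^{-1}.
\label{eq:MP}
\end{equation}
As in MB, we take $M$ to be invertible for the EMPs under discussion, since otherwise $P$ is not defined.

\begin{prob}
Given two minimal EMPs, decide which one has the smaller $\tr P$.
\end{prob}

The main result is stated under the two assumptions of MB.

\begin{Assum}
\label{as:identical}
The modules are identical: $G_k=G$ and $G_k'=G'$ for all $k$.
\end{Assum}

\begin{Assum}
\label{as:equal}
The variances are uniform: $\sigma_i^2=\sigma^2$ and $\lambda_j=\lambda$ for all $i$ and $j$.
\end{Assum}

The equality of the gradients says that identical modules are parametrized in the same way. MB uses this convention too, and without it a change of units in one $\theta_k$ would alter the comparison.

\begin{Def}
The \emph{mirror} of $(\cB,\cC)$ excites the nodes $n+1-j$, $j\in\cC$, and measures the nodes $n+1-i$, $i\in\cB$. For $1\le m\le n-1$ we put
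\[
\cE_m=(\{1,\dots,m\},\{m+1,\dots,n\}),
\]
and write $M_m$ and $P_m$ for its matrices \eqref{eq:MP}.
\end{Def}

Thus $\cE_1$ has a single excitation, and its mirror $\cE_{n-1}$ has a single measurement.

\begin{Def}
A \emph{path} of $(\cB,\cC)$ is a set of module labels $S=\{i,\dots,j-1\}$ with $i\in\cB$, $j\in\cC$ and $i<j$. Its SNR is $s(S)=\SNR_{ji}$.
\end{Def}

\section{Choosing between two patterns}
\label{sec:two}

Let $v=(v_1,\dots,v_{n-1})$ be partitioned like the parameter vector, and let $\|H\|^2$ be the sum of squares of the impulse response of $H$. The inputs are independent and white, so $\mathbb{E}(\sum_iH_ir_i)^2=\sum_i\sigma_i^2\|H_i\|^2$ for stable filters $H_i$. Applying this to $v^T\psi_j$, computed from \eqref{eq:model} by the product rule, gives
\begin{equation}
v^TMv=\sum_{\text{paths }S}s(S)f_S(v),\qquad
f_S(v)=\Big\|\sum_{k\in S}v_k^TG_k'\prod_{l\in S\setminus\{k\}}G_l\Big\|^2.
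\label{eq:paths}
\end{equation}
Under Assumption~\ref{as:identical},
\begin{equation}
f_S(v)=\Big\|G^{|S|-1}\sum_{k\in S}v_k^TG'\Big\|^2.
\label{eq:identical}
\end{equation}

None of the forms \eqref{eq:identical} vanishes identically, because $G\ne0$ and $G'\ne0$ as soon as some minimal EMP has an invertible $M$. Indeed, $G'=0$ gives $M=0$. If $G=0$, only paths with one element contribute, and $\{1\}$ and $\{2\}$ cannot both be paths of a minimal EMP.

We write $X\succeq Y$ when $X-Y$ is positive semidefinite. To a permutation $\pi$ of $\{1,\dots,n-1\}$ we attach the block permutation matrix $Q$ defined by $(Qv)_{\pi(k)}=v_k$.

\begin{Lem}
\label{lem:compare}
Under Assumption~\ref{as:identical}, let $\cE$ and $\bar\cE$ be minimal EMPs with covariance matrices $P$ and $\bar P$. Suppose that $\pi$ maps each path of $\cE$ onto a path of $\bar\cE$ whose SNR is at least as large. Then
\[
\bar P\preceq QPQ^T\qquad\text{and}\qquad\tr\bar P\le\tr P.
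\]
In either relation, equality holds if and only if every path of $\bar\cE$ is the image of a path of $\cE$ with the same SNR.
\end{Lem}

\begin{proof}
By \eqref{eq:identical}, $f_{\pi(S)}(Qv)=f_S(v)$. Each term in the expansion \eqref{eq:paths} of $v^TMv$ thus reappears in that of $(Qv)^T\bar M(Qv)$, with a coefficient at least as large, and distinct paths have distinct images. All terms are nonnegative and none vanishes identically. Hence $\bar M\succeq QMQ^T$, with equality exactly when no term is left over and no coefficient has grown. Inversion reverses the order of positive definite matrices, so $QPQ^T-\bar P\succeq0$. This difference has trace $\tr P-\tr\bar P$, which is positive unless the difference is zero.
\end{proof}

With three nodes the only choice is whether to measure node $2$, as in $\cE_1$, or to excite it, as in $\cE_2$. The lemma recovers Theorem 3.1 of MB.

\begin{Theo}
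Let $n=3$. Under Assumption~\ref{as:identical}, $\tr P_1-\tr P_2$ has the sign of $\SNR_{32}-\SNR_{21}$.
\end{Theo}

\begin{proof}
Both EMPs have the path $\{1,2\}$. The other path is $\{1\}$ in $\cE_1$, with $\SNR_{21}$, and $\{2\}$ in $\cE_2$, with $\SNR_{32}$. Exchange the labels $1$ and $2$ and apply Lemma~\ref{lem:compare}, taking for $\bar\cE$ the EMP with the larger ratio, or either one in case of a tie.
\end{proof}

\section{Networks with four nodes}
\label{sec:four}

For $n=4$ the patterns $\cE_1$, $\cE_2$ and $\cE_3$ are called I, III and II in MB, respectively. Their paths are
\begin{align*}
\cE_1&:\quad\{1\},\ \{1,2\},\ \{1,2,3\};\\
\cE_2&:\quad\{2\},\ \{1,2\},\ \{2,3\},\ \{1,2,3\};\\
\cE_3&:\quad\{3\},\ \{2,3\},\ \{1,2,3\}.
\end{align*}
The comparisons can be read from this list, even when the variances are not uniform.

\begin{Theo}
\label{th:four}
Let $n=4$. Under Assumption~\ref{as:identical}:
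\begin{enumerate}
\item if $\SNR_{43}>\SNR_{21}$ and $\SNR_{42}>\SNR_{31}$, then $\tr P_3<\tr P_1$;
\item if $\SNR_{32}\ge\SNR_{21}$, then $\tr P_2<\tr P_1$;
\item if $\SNR_{32}\ge\SNR_{43}$, then $\tr P_2<\tr P_3$.
\end{enumerate}
\end{Theo}

\begin{proof}
Apply Lemma~\ref{lem:compare} with the transpositions $(1\,3)$, $(1\,2)$ and $(2\,3)$, respectively. In item 1 two ratios grow strictly. In item 2 the path $\{2,3\}$ of $\cE_2$ is left over, and in item 3 the path $\{1,2\}$ is.
\end{proof}

This corresponds to Theorem 4.2 of MB. The statement printed there has the hypotheses of items 2 and 3 interchanged, while its proof pairs them as we do.

\begin{Ex}
Take $G=\theta q^{-1}$ at $\theta=1$, with uniform variances and $\sigma^2=\lambda$. Then $f_S(v)=(\sum_{k\in S}v_k)^2$ and
\[
M_1=\begin{bmatrix}3&2&1\\2&2&1\\1&1&1\end{bmatrix},\qquad
M_2=\begin{bmatrix}2&2&1\\2&3&1\\1&1&1\end{bmatrix}
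+\begin{bmatrix}0&0&0\\0&1&1\\0&1&1\end{bmatrix}.
\]
The first summand of $M_2$ is $M_1$ with the labels $1$ and $2$ exchanged. The second comes from the spare path $\{2,3\}$, and it lowers $\tr P$ from $5$ to $11/4$.
\end{Ex}

\section{The general case}
\label{sec:general}

In a longer cascade the transpositions become reversals.

\begin{Theo}
\label{th:main}
Consider a cascade with $n\ge3$ nodes under Assumptions~\ref{as:identical} and~\ref{as:equal}.
\begin{enumerate}
\item The covariance matrices of a minimal EMP and of its mirror coincide after the order of the modules is reversed. In particular, they have the same trace.
\item For $2\le m\le n-2$,
\[
\tr P_m<\tr P_1=\tr P_{n-1}.
\]
Moreover $P_m\preceq QP_1Q^T$, where $Q$ reverses the order of the first $m$ modules.
\end{enumerate}
\end{Theo}

\begin{proof}
All paths have the same SNR, so to apply Lemma~\ref{lem:compare} we need only match them as sets.

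For item 1 take $\pi(k)=n-k$. It maps the path from node $i$ to node $j$ onto the path from node $n+1-j$ to node $n+1-i$. These are exactly the paths of the mirror, so the lemma gives equality.

For item 2, the paths of $\cE_1$ are the sets $\{1,\dots,k\}$, and those of $\cE_m$ are all the intervals of labels that contain $m$. Let $\pi$ reverse $1,\dots,m$ and fix the other labels. Then
\[
\pi(\{1,\dots,k\})=
\begin{cases}
\{m+1-k,\dots,m\},&k\le m,\\
\{1,\dots,k\},&k>m,
\end{cases}
\]
which is always a path of $\cE_m$. The path $\{m,m+1\}$ of $\cE_m$ is not among these images. The lemma gives $P_m\preceq QP_1Q^T$ and $\tr P_m<\tr P_1$. Finally, $\tr P_1=\tr P_{n-1}$ by item 1.
\end{proof}

Item 1 is Theorem 5.1 of MB. The cases $(n,m)=(4,2)$ and $(5,2)$ of item 2 give Theorems 4.1 and 5.3 of that paper. Since whole matrices are ordered, the same conclusions hold with the determinant in place of the trace.

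The remaining theorem of MB, Theorem 5.2, extends an observation of \citet{Wahlberg2009}: a module at an end of the cascade may gain nothing from the rest of the experiment. This too can be read from \eqref{eq:paths}, with the change of coordinates used in MB. Put
\[
A_k=\frac1{\lambda_{k+1}}\,\mathbb{E}\,(G_k'r_k)(G_k'r_k)^T,
\]
the information matrix of an experiment on module $k$ alone.

\begin{Theo}
Consider a minimal EMP, with arbitrary variances.
\begin{enumerate}
\item If $2\in\cC$, $G_1=G_2$ and $G_1'=G_2'$, then $\hat\theta_1$ has asymptotic covariance $A_1^{-1}$.
\item If $n-1\in\cB$, $G_{n-2}=G_{n-1}$ and $G_{n-2}'=G_{n-1}'$, then $\hat\theta_{n-1}$ has asymptotic covariance $A_{n-1}^{-1}$.
\end{enumerate}
\end{Theo}

\begin{proof}
In item 1, node $2$ is not excited, so every path other than $\{1\}$ contains both of the labels $1,2$ or neither. Its term in \eqref{eq:paths} depends on $v_1$ and $v_2$ only through $v_1+v_2$. The path $\{1\}$ contributes $v_1^TA_1v_1$. In the coordinates $(\theta_1,\theta_1+\theta_2,\theta_3,\dots)$ the information matrix is therefore block diagonal, with first block $A_1$. Item 2 follows in the same way from $n-1\notin\cC$, with the labels $n-1,n-2$ in place of $1,2$.
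\end{proof}

The proof is unchanged if further excitations and measurements are added, provided that node $2$ stays unexcited in item 1 and node $n-1$ stays unmeasured in item 2.

\section{Randomly drawn modules}
\label{sec:random}

The simulations in MB draw the modules at random, so that Assumption~\ref{as:identical} fails. For independent draws from one distribution, the two reversals still give a comparison in law.

\begin{Cor}
Under Assumption~\ref{as:equal}, let the modules share one parametrization and have independent, identically distributed true parameters. Suppose that the information matrices are almost surely invertible. Then $\tr P$ has the same distribution for a minimal EMP and for its mirror, and
\[
\Pr(\tr P_m\le x)\ge\Pr(\tr P_1\le x)\qquad\text{for all real }x\text{ and }1\le m\le n-1.
\]
\end{Cor}

\begin{proof}
Let $\pi$ be either permutation from the proof of Theorem~\ref{th:main}. Build a second cascade by moving module $k$ to position $\pi(k)$ for every $k$. It has the same distribution as the first. Scalar transfer functions commute, so its forms $\tilde f$ in \eqref{eq:paths} satisfy $\tilde f_{\pi(S)}(Qv)=f_S(v)$. Now match terms as in Lemma~\ref{lem:compare}. With the full reversal, the mirror on the second cascade has the same $\tr P$ as the original EMP on the first. With the partial reversal, $\tr P_m$ on the second cascade is at most $\tr P_1$ on the first.
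\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For identical modules and uniform variances, the equal accuracy of mirrored EMPs and the advantage of $\cE_2,\dots,\cE_{n-2}$ over $\cE_1$ and $\cE_{n-1}$ have one cause. After a relabelling of the modules, the paths of one pattern are among the paths of the other. This proves the main result of MB without explicit covariances and removes its restriction to four and five nodes.

We have not shown that the balanced choice $m\approx n/2$ is the best one. MB proposes this as a guideline supported by simulations, and notes that with four nodes the alternating pattern $(\{1,3\},\{2,4\})$ can be better for some modules. Conditions on $G$ under which the balanced pattern is optimal for general $n$ are a natural subject for further work.

\end{document}
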